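# The Price of Lookahead for Sequential Monte Carlo on Finite State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lookahead improves sequential Monte Carlo samples, but it takes computation. We determine how much is needed to draw a path of length $T$ over $d$ symbols with a small total variation error $\delta\ge0$. We assume that paths are grown one symbol at a time, and that the log incremental weight of $\Delta$-step exact lookahead is uniformly bounded by a known number $\beta_\Delta$. Costs are worst case over such systems, and the lower bounds cover all algorithms that grow paths in this way.

When $\beta_\Delta$ is proportional to $\rho^\Delta$, there are two phase transitions. With $L=\min\{T,\log(T/\delta)\}$, the optimal cost has order $T$ if $d\rho<1$ and order $TL$ if $d\rho^2>1$. In between it is $TL^{\alpha}$ up to a power of $\log L$, where $\alpha=\log d/\log(1/\rho)-1$. When $\beta_\Delta$ decays like $\Delta^{-p}$ with $p>1$, the optimal cost has order $T\min\{T,(T/\delta^2)^{1/(2p-1)}\}$. A sampler that is accurate under such polynomial memory must, at a fixed small error, pay this price even on some systems with geometric memory.

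*Key words and phrases:* Sequential Monte Carlo, lookahead sampling, pilot lookahead, adaptive lookahead, perfect simulation, minimax cost.

## 1. Introduction

In many stochastic dynamic systems, the effect of a state on the observations lasts long after the state occurs. A sequential Monte Carlo (SMC) sampler then benefits from consulting later observations before it commits to that state. Clapp and Godsill (1999) and Chen, Wang and Liu (2000) did so by summing over the next few states. Wang, Chen and Guo (2002) and Zhang and Liu (2002) replaced the sum by random pilots, and Doucet, Briers and Sénécal (2006) redrew blocks of states.

Lin, Chen and Liu (2013) put these methods in one framework. They compared the variances of the weights and proposed an adaptive choice of depth. They also pointed out the underlying conflict: deeper exact lookahead tends to bring the incremental weight close to one, while its cost grows exponentially. Their comparisons at equal computing time were numerical. This leaves open how much computation the future information requires, and which strategy spends it best.

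Later theory gives partial answers. If the concurrent and final targets stay within a constant factor of each other, SMC and backtracking sample a path of length $T$ in polynomial time, with guarantees of order $T^2$ or larger (Rohatgi et al., 2025; Golowich et al., 2026; Zhu and Lu, 2026). Lee, Doucet and Łatuszyński (2014) obtained exact samples in time $O(T^2)$, given a known lower bound on a regeneration probability. These guarantees do not improve when the memory fades. Backward sampling can be nearly linear, but it uses the transition densities of a Markov model (Karjalainen et al., 2023). As for lower bounds, Golowich et al. (2026) showed that particle methods without lookahead need a growing number of particles, and Zhu and Lu (2026) gave exponential bounds when weight errors can accumulate.

Here we find the optimal cost of path sampling as a function of the memory. We treat finite state spaces with positive weights, make no Markov assumption, and measure memory by a uniform bound on the incremental weight of exact lookahead. Under geometric memory with ratio $\rho$, exact sampling over $d$ symbols has worst-case cost
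$$
T^{\,\min\{2,\ \max\{1,\ \log d/\log(1/\rho)\}\}+o(1)} .
$$
Summation to a random depth attains this exponent when $d\rho^2\le1$, and pilots attain it when $d\rho^2\ge1$. We also determine the dependence on the sampling error, for errors below a constant, and the cost under polynomial memory. The main step is a lower bound that charges an arbitrary algorithm for every combination of summation and sampling.

Section 2 sets up the problem and Section 3 states the optimal costs. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 concerns adaptive lookahead, and Section 7 gives applications. All proofs are collected in the Appendix.

## 2. Dynamic Systems, Memory and Cost

Let the states take values in $\mathcal A=\{1,\dots,d\}$, $d\ge2$, and write $\mathbf x_t=(x_1,\dots,x_t)$. A *system* is a sequence of distributions $\pi_t=\gamma_t/Z_t$ on $\mathcal A^t$, $t\le T$, with $\gamma_t>0$ and $\gamma_0=1$. The constants $Z_t$ are unknown. In a state space model with fixed data,
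$$
\gamma_t(\mathbf x_t)=\prod_{s\le t}g_s(x_s\mid\mathbf x_{s-1})f_s(y_s\mid\mathbf x_s).
$$
For a word $v$ of length $|v|\le n$, let $\gamma_n(v)$ be the sum of $\gamma_n$ over the extensions of $v$, and put $\pi_n(v)=\gamma_n(v)/Z_n$. The incremental weight of $\Delta$-step exact lookahead (Lin, Chen and Liu, 2013, Section 4.2) is
$$
U_\Delta(v)=\frac{\pi_{|v|+\Delta+1}(v)}{\pi_{|v|+\Delta}(v)} .
$$
A positive nonincreasing sequence $\beta$ is a *memory profile* of the system if
$$
|\log U_\Delta(v)|\le\beta_\Delta\qquad\text{whenever }|v|+\Delta<T. \tag{1}
$$

A sampler learns about the system by *expanding* a word $v$ with $|v|<T$, which returns $\gamma_{|v|+1}(vx)$ for all $x\in\mathcal A$. It may expand the empty word, or any word whose parent it has already expanded. Its cost is the number of expansions. Random numbers and real arithmetic are free. Resampling, pilots, exact lookahead and backtracking all fit this description, with any rule for choosing the next word.

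A sampler is *$\delta$-accurate* if, for every system satisfying (1), its output is within total variation distance $\delta$ of $\pi_T$. It may know $d$, $T$, $\delta$ and $\beta$. The *price of lookahead* is
$$
\mathcal C(T,\delta)=\inf_{\delta\text{-accurate samplers}}\ \ \sup_{\text{systems satisfying (1)}}E(\text{cost}).
$$
The case $\delta=0$ is exact sampling. Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 3. The Price of Lookahead

We first consider memory that fades geometrically.

**Theorem 1.** *Let $\beta_\Delta=b\rho^\Delta$, with $b>0$ and $0<\rho<1$. Put*
$$
L=\min\{T,\log(T/\delta)\},\qquad \alpha=\frac{\log d}{\log(1/\rho)}-1 .
$$
*There is $\delta_0\in(0,1/8]$ such that the following hold for all $T\ge2$ and $0\le\delta\le\delta_0$. The constants, including $\delta_0$, depend only on $d,b,\rho$.*

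*(a) If $d\rho<1$, then $\mathcal C(T,\delta)\asymp T$.*

*(b) If $d\rho\ge1\ge d\rho^2$, then*
$$
c\,TL^{\alpha}/(\log L)^6\le \mathcal C(T,\delta)\le C\,TL^{\alpha},
$$
*with an additional factor $\log L$ in the upper bound when $d\rho=1$.*

*(c) If $d\rho^2>1$, then $\mathcal C(T,\delta)\asymp TL$.*

The thresholds have a simple informal reading. Summation to depth $h$ costs $d^h$ and makes a correction of size $\rho^h$. A sampler needs that correction only with probability about $\rho^h$, so its expected cost is $(d\rho)^h$. The same summation leaves a variance $\rho^{2h}$, whereas $d^h$ random pilots leave a variance $d^{-h}$. Summation therefore competes with pilots only when $d\rho^2\le1$. This second condition has the form of the threshold of Kesten and Stigum (1966).

Under stronger memory, the size of the alphabet affects only the constants.

**Theorem 2.** *Let $\beta_\Delta=b(1+\Delta)^{-p}$, with $b,p>0$. There is $\delta_0\in(0,1/8]$ such that the following hold for $0\le\delta\le\delta_0$. The constants depend only on $d,b,p$.*

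*(a) If $p>1$, then for all $T\ge2$,*
$$
\mathcal C(T,\delta)\asymp T\min\bigl\{T,\ (T/\delta^2)^{1/(2p-1)}\bigr\}.
$$

*(b) If $p<1$, then $\log\mathcal C(T,\delta)\asymp T^{1-p}$ for all large $T$.*

At a fixed error $\delta\in(0,\delta_0]$, the price in (a) is $T^{2p/(2p-1)}$, which is below quadratic for every $p>1$. We do not determine the price at $p=1$, or the exact power of $\log L$ in Theorem 1(b).

## 4. Optimal Lookahead Strategies

The first two strategies solve a problem on a window. Given a word $v$ and a time $n=|v|+m\le T$, they draw an exact sample from $\pi_n(\cdot\mid v)$. The third joins windows into a path.

### 4.1 Random-Depth Lookahead Sampling

For a word $u$ with $|u|<n$, the trial distribution with $h$ steps of lookahead is
$$
q_h(x\mid u)=\pi_{\min\{|u|+1+h,\,n\}}(x\mid u).
$$
Fix a largest depth $J$. We sample from $q_J$ while usually summing over far fewer than $J$ states. The device is the mixture decomposition of Kalikow (1990), which Comets, Fernández and Ferrari (2002) used for perfect simulation. The lazy sampler of Anand and Jerrum (2022) is closely related, and the upper bound in Theorem 1(a) is a direct use of these ideas. A final rejection step lets us stop at a logarithmic depth.

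Put $\kappa_{-1}=0$ and $\kappa_h=\exp(-2\sum_{k=h}^{J-1}\beta_k)$ for $0\le h\le J$, so that $\kappa_J=1$. Let $I(u)=\gamma_{|u|+J+1}(u)/\gamma_{|u|+J}(u)$ if $|u|+J<n$, and $I(u)=1$ otherwise. Let $\bar u$ be the reference word $v11\cdots1$ of length $|u|$.

---

**Random-depth lookahead algorithm**

- Start with $u=v$. Until $|u|=n$:
  - (Depth.) Draw $h\in\{0,\dots,J\}$ with probability $\kappa_h-\kappa_{h-1}$.
  - (Sampling.) Append a symbol $x$ drawn with probability proportional to $\kappa_hq_h(x\mid u)-\kappa_{h-1}q_{h-1}(x\mid u)$.
- (Correction.) For each prefix $u$ of the result with $|v|\le|u|<n$, draw an independent uniform variable on $[0,1]$.
  - If it is at most $e^{-4\beta_J}$, the prefix passes with no computation.
  - Otherwise the prefix passes if the variable is at most $e^{-2\beta_J}I(u)/I(\bar u)$.
- Return the path if every prefix passes. Otherwise start again.

---

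**Proposition 1.** *Under (1), the output has law $\pi_n(\cdot\mid v)$, and the expected cost is at most*
$$
C\,m\,e^{4m\beta_J}\Bigl(1+\sum_{h=0}^J\beta_hd^h\Bigr),
$$
*where $C$ depends only on $d$.*

### 4.2 Paired Pilot Sampling

When summation is too expensive, we explore the window with a population of $N$ pilots, all starting at $v$. Given pilots $u^1,\dots,u^N$ of length $t$, assign the weight $\gamma_{t+1}(u^ix)/\gamma_t(u^i)$ to each pair $(i,x)$. Draw $N$ new pilots $u^ix$ independently in proportion to these weights. Obtain $\widehat Z_{t+1}$ by multiplying $\widehat Z_t$ by the sum of the weights divided by $N$, starting from $\widehat Z_{|v|}=1$.

This is a standard particle filter. Correcting it to an exact sampler would normally require knowledge of the constants $Z_t$. We instead run two independent populations and use the ratio $W_t=\widehat Z_t/\widehat Z'_t$, in which the constants cancel.

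We use one outside result, the linear Bernoulli factory of Huber (2016, Theorem 1). Given $D>1$ and a coin of unknown probability $r\le1/(2D)$, it produces a coin of probability $Dr$ with at most $19D$ flips on average.

Put
$$
B=\sum_{\Delta<m}\beta_\Delta,\qquad N=\lceil3e^{12B}m\rceil,\qquad K=e^{4B+2},\qquad A=38K^4 .
$$
A *state* $\sigma$ is the pair of populations at some time $t$. It is *terminal* if $t=n$.

---

**Paired pilot algorithm**

- (Excursion from $\sigma$.) Advance both populations to the first time $t'>t$ at which $W_{t'}/W_t\ge A$ or $t'=n$. Return the new state $\sigma'$ and $w=W_{t'}/W_t$.
- (Trial at $\sigma$.) Run an excursion. Declare success if an independent coin of probability $w/(KA)$ and the coin at $\sigma'$ both show heads.
- (Coin at $\sigma$.) If $\sigma$ is terminal, show heads with probability $1/(2K)$. Otherwise apply the Bernoulli factory with $D=KA$ to independent trials at $\sigma$.
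- (Sampling.) Repeat trials at the current state until one succeeds, and move to its state $\sigma'$. On reaching a terminal state, return the first pilot of the first population.

---

**Proposition 2.** *Under (1), the output has law $\pi_n(\cdot\mid v)$, and the expected cost is at most $Ce^{CB}m^2$ for an absolute constant $C$.*

The quadratic order is that of Lee, Doucet and Łatuszyński (2014), who also use a Bernoulli factory. The pairing removes the need for any knowledge of the normalizing constants. The constants here are large, and we have not tried to make them practical.

### 4.3 Block Sampling

Fix a block length $\ell$. Given the current word $v$, draw exactly from $\pi_n(\cdot\mid v)$ with $n=\min\{|v|+2\ell,T\}$. If $n=T$, return the result. Otherwise keep the first $\ell$ new symbols and repeat. Each state is thus fixed after a delay of at most $2\ell$ observations.

**Proposition 3.** *Under (1), the output is within total variation distance $\frac12\sqrt{T/\ell}\,\sum_{\Delta\ge\ell}\beta_\Delta$ of $\pi_T$. It is exact if $2\ell\ge T$.*

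## 5. Limits on All Lookahead Strategies

We now build systems in which one symbol changes each of the next $\ell$ weights very slightly. Noise hides this change. The difficulty is that (1) forces the noise to cancel, to accuracy $\beta_\Delta$, in every weighted sum of depth $\Delta$. Those weights depend on the noise at earlier times. The recursion below produces the cancellation and is still linear in the noise at each time.

Fix $\theta\in(1/d,1)$, an amplitude $a>0$ and an integer $1\le\ell<T$. Divide the path into $M=\lfloor T/(\ell+1)\rfloor$ blocks of length $\ell+1$ and a remainder. The first symbol of a block is its *switch*.

Block $j$ has a parameter $\mu_j$ and its own noise variables $\xi_k(u)$, indexed by integers $k$ and words $u$ with $0\le|u|\le k<\ell$. All noise variables are independent, with density proportional to $\exp\{-1/(1-\xi^2)\}$ on $(-1,1)$. Within the block, define
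$$
\begin{aligned}
r_k(\emptyset)&=a\theta^k\xi_k(\emptyset),\\
G(u)&=\mu_j+r_{|u|}(u),\\
r_k(ux)&=\frac{r_k(u)}{G(u)}+a\theta^{k-|u|-1}\Bigl\{\xi_k(ux)-\frac1d\sum_y\xi_k(uy)\Bigr\},\qquad |u|<k.
\end{aligned}\tag{2}
$$
Suppose $v$ consists of $j-1$ complete blocks, the switch symbol $1$, and a word $u$ with $|u|<\ell$, where $j\le M$. Then we set $\gamma_{|v|+1}(vx)=\gamma_{|v|}(v)G(u)/d$, using the function $G$ of block $j$. For every other $v$ we set $\gamma_{|v|+1}(vx)=\gamma_{|v|}(v)/d$. Let $X_j$ be the indicator that switch $j$ equals $1$.

**Proposition 4.** *There are positive constants $a_0,c,C_1$, depending only on $d$ and $\theta$, such that the following hold for every value of the noise, provided that $a\le a_0$ and $\max_j|\mu_j-1|\le a/\ell$.*

*(a) $|G(u)-1|\le C_1a\le1/2$.*

*(b) $|\log U_\Delta(v)|\le C_1(\max_j|\mu_j-1|+a\theta^\Delta)$ for $\Delta<\ell$, and $U_\Delta=1$ for $\Delta\ge\ell$.*

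*(c) The $X_j$ are independent under $\pi_T$. The probability $\pi_T(X_j=1)$ depends only on the parameter and noise of block $j$, and its derivative in $\mu_j$ lies in $[c\ell,C_1\ell]$.*

By (a), the system is a state space model with uniform states and binary observations of likelihood $G/2$. By (c), an accurate sampler has to respond to $\mu_j$ at rate $\ell$. The next proposition limits the rate at which any sampler can respond. It is a first-moment counterpart of the sequential information inequality of Wolfowitz (1947). The first moment matters because a rare deep summation can carry much Fisher information while barely changing the law of the output.

Write $E_\mu$ for expectation over the noise and the sampler's random numbers. The *transcript* consists of those random numbers, the expansions and their answers. Put $s=\log(1/\theta)/\log d$ and $s_1=s+\log(1+C_1a)/\log d$.

**Proposition 5.** *Assume the conditions of Proposition 4, with $a_0$ small enough. Let $\mathbf e\in[-1,1]^M$, and let $Q$ count the expansions that read a value $G(u)$ in a block with $e_j\ne0$. For every sampler, every function $f$ of the transcript with $|f|\le1$, and every $n\ge1$,*
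$$
\Bigl|\frac{d}{d\lambda}E_{\mu+\lambda\mathbf e}f\,\Big|_{\lambda=0}\Bigr|\le F(n)\Bigl(1+\frac{E_\mu Q}{n}\Bigr),
$$
*where*
$$
F(n)=\begin{cases}Ca^{-1}\sqrt n,& d\theta^2>1,\\ Ca^{-1}n^{s_1}\log^2(2n\ell),& d\theta^2\le1,\end{cases}
$$
*and $C$ depends only on $d$ and $\theta$.*

An argument in the style of Assouad (1983) adds up the costs of the blocks.

**Proposition 6.** *Suppose that $\beta_\Delta\ge b\theta^\Delta$ for all $\Delta$, where $1/d<\theta<1$. There are positive constants $c,C,\delta_0$, depending only on $d,b,\theta$, with the following property. Let $\delta\le\delta_0$, let $C\le\ell<T$, and suppose that $\sqrt{T\ell}\,\beta_\ell\ge C\delta$.*

*(a) If $d\theta^2>1$, then $\mathcal C(T,\delta)\ge cT\ell$.*

*(b) If $d\theta^2\le1$ and $\beta_\Delta=b\theta^\Delta$, then $\mathcal C(T,\delta)\ge cT\ell^{1/s-1}/(\log\ell)^6$.*

## 6. Adaptive Lookahead

The algorithms of Section 4 use the memory profile. One might hope for a rule that learns the memory from the weights, stays accurate when the memory is long, and saves work when it is short. The following result shows that such a saving cannot be guaranteed.

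**Theorem 3.** *Let $b>0$, $p>1$ and $d^{-1/2}<\rho<1$. There are $c,\delta_0>0$ such that the following holds for all large $T$. Every sampler that is $\delta_0$-accurate for the profile $b(1+\Delta)^{-p}$ has expected cost at least $cT^{2p/(2p-1)}$ on some system that has both this profile and the profile $b\rho^\Delta$.*

A sampler told the geometric profile needs only $O(T\log T)$ expansions on that system. Adaptive rules can still help on particular systems, but knowledge of the memory is worth nearly a factor $T^{1/(2p-1)}$ in the worst case.

## 7. Applications

### 7.1 Systems with Fading Dependence on the Past

Suppose that $\gamma_t/\gamma_{t-1}=\exp\varphi(x_t,\dots,x_1,1,1,\dots)$, where $\varphi$ is Hölder continuous on $\mathcal A^{\mathbb N}$. Such a system need not be Markov of any order. Put $\mathcal Lf(z)=\sum_xe^{\varphi(xz)}f(xz)$. By the Ruelle–Perron–Frobenius theorem (Bowen, 1975), there are $\lambda>0$ and $\rho<1$ such that $\lambda^{-\Delta}\mathcal L^\Delta1$ converges uniformly, at rate $\rho^\Delta$, to a positive continuous function.

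The ratio $\gamma_{|v|+\Delta}(v)/\gamma_{|v|}(v)$ is a value of $\mathcal L^\Delta1$, so (1) holds with $\beta_\Delta=b\rho^\Delta$ for some $b$. The upper bounds of Theorem 1 then apply. The lower bounds concern the whole class (1), and a subfamily with known structure may be cheaper.

### 7.2 Comparison with a Fixed Depth

Take binary states and $\rho=0.6$, so that $\alpha\approx0.36$. For unweighted lookahead sampling at a fixed depth $\Delta$, the argument of Proposition 3 bounds the error by $C\sqrt T\rho^\Delta$. Making this bound a small constant costs about $T^{1.68}$ expansions. Random-depth lookahead in blocks reaches the same accuracy with about $T(\log T)^{0.36}$ expansions, and it gives an exact sample with about $T^{1.36}$. By Theorem 1, neither of the last two exponents can be lowered.

## Appendix

**Proof of Proposition 1.** The ratio $q_h(x\mid u)/q_{h-1}(x\mid u)$ equals either $U_{h-1}(ux)/U_h(u)$ or $1$. It is therefore at least $e^{-2\beta_{h-1}}=\kappa_{h-1}/\kappa_h$. Hence $\kappa_hq_h-\kappa_{h-1}q_{h-1}$ is nonnegative, with total mass $\kappa_h-\kappa_{h-1}$. Summing over $h$ shows that each symbol has law $q_J(\cdot\mid u)$.

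The product of the probabilities $q_J$ telescopes. A path $\mathbf x_n$ is proposed with probability proportional to $\gamma_n(\mathbf x_n)/\prod_uI(u)$, where $u$ runs over the tested prefixes. By (1),
$$
e^{-4\beta_J}\le e^{-2\beta_J}I(u)/I(\bar u)\le1 .
$$
So the path is accepted with probability proportional to $\prod_uI(u)$, and this probability is at least $e^{-4m\beta_J}$. This proves exactness.

Depth $h$ costs at most $2d^h$ expansions and, for $h\ge1$, has probability at most $2\beta_{h-1}$. A test requires computation with probability at most $4\beta_J$, and then costs at most $4d^J$. The reference path costs $m$. Adding these costs and applying Wald's identity to the attempts gives the bound. $\square$

**Proof of Proposition 2.** For a function $f$ on $\mathcal A^n$, put $H_f(u)=\sum\gamma_n(\mathbf x_n)f(\mathbf x_n)/\gamma_{|u|}(u)$, where the sum is over the extensions of $u$. Let $\bar H_{f,t}$ be its average over the first population at time $t$. The sampling rule gives
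$$
E(\bar H_{f,t+1}\mid\text{past})=\bar H_{f,t}\,\widehat Z_t/\widehat Z_{t+1},
$$
so $\widehat Z_t\bar H_{f,t}$ is a martingale. The pilots are exchangeable and the populations are independent. Therefore, when the law of the whole run is reweighted by $W_n$, the first final pilot has law $\pi_n(\cdot\mid v)$.

Take $f=1$ and put $Y_t=\widehat Z_t\bar H_{1,t}$. By (1), the values of $H_1$ at two words of the same length differ by a factor of at most $e^{2B}$. Given the past, $Y_{t+1}/Y_t$ is thus an average of $N$ independent variables with mean one and values in $[e^{-2B},e^{2B}]$. Jensen's inequality and Taylor's formula give
$$
1\le E\{(Y_{t+1}/Y_t)^i\mid\text{past}\}\le1+3e^{12B}/N\le1+1/m,\qquad i=\pm1,\pm2 .
$$
With primes for the second population,
$$
\frac{W_n}{W_t}=\frac{\bar H_{1,t}}{\bar H'_{1,t}}\cdot\frac{Y_n}{Y_t}\cdot\frac{Y'_t}{Y'_n}.
$$
Put $R(\sigma)=E(W_n/W_t\mid\sigma)$. It follows that, at every state,
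$$
1/K\le R(\sigma)\le K,\qquad E\{(W_n/W_t)^2\mid\sigma\}\le K .
$$
Also $W_{t+1}/W_t\le e^{2\beta_0}\le K$, so every excursion has $w\le KA$.

By the Markov property and Jensen's inequality, $wR(\sigma')$ has mean $R(\sigma)$ and second moment at most $K$. It is at least $A/K$ on the event $\mathcal N$ that $\sigma'$ is not terminal. Hence
$$
P(\mathcal N)\le K^3/A^2,\qquad E\{wR(\sigma')1_{\mathcal N}\}/R(\sigma)\le K^3/A\le1/2. \tag{3}
$$

We claim that the coin at $\sigma$ has probability $R(\sigma)/(2K)$. This holds at terminal states. If it holds at all later times, a trial at $\sigma$ succeeds with probability $R(\sigma)/(2K^2A)\le1/(2KA)$. The factory then gives the claim.

Let $\chi$ be the largest expected number of excursions used by a coin. It is finite by the same backward induction. Wald's identity and (3) give $\chi\le19KA(1+K^3A^{-2}\chi)$, and so $\chi\le38KA$.

A successful trial has the law of an excursion reweighted by $wR(\sigma')/R(\sigma)$. Over the successive moves these factors telescope to a constant multiple of $W_n$, which proves exactness. By (3), there are at most two moves on average. Each takes at most $2K^3A$ trials on average, each trial takes at most $1+\chi$ excursions on average, and each excursion costs at most $2Nm$. $\square$

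**Proof of Proposition 3.** Consider a step with $n<T$ that extends $v$ to a retained word $v'$. The log ratio of $\pi_T(v'\mid v)$ to $\pi_n(v'\mid v)$ equals $\log\{\pi_T(v')/\pi_n(v')\}$ plus a constant depending on $v$. Since $n-|v'|=\ell$, it lies in an interval of length $2\bar\beta$, where $\bar\beta=\sum_{\Delta\ge\ell}\beta_\Delta$. By Hoeffding's lemma, the Kullback–Leibler divergence of this step is at most $\bar\beta^2/2$. There are at most $T/\ell$ such steps, and the last step is exact. The chain rule and Pinsker's inequality finish the proof. $\square$

**Proof of Proposition 4.** Put $D=4/(1-\theta)$. We show by induction on $|u|$ that
$$
|r_k(u)|\le Da\theta^{k-|u|}. \tag{4}
$$
It holds at the empty word. If it holds at $u$, then $|G(u)-1|\le(D+1)a$, so $\theta/G(u)\le(1+\theta)/2$ for small $a_0$. By (2),
$$
|r_k(ux)|\le\{D(1+\theta)/2+2\}\,a\theta^{k-|u|-1}=Da\theta^{k-|u|-1}.
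$$
This proves (4) and (a).

Define $\Gamma_{|u|}(u)=1$ and $\Gamma_k(u)=G(u)d^{-1}\sum_x\Gamma_k(ux)$ for $k>|u|$. Thus $\Gamma_k(u)$ is the total weight of the extensions of $u$ to length $k$, relative to the weight of $u$. The braces in (2) sum to zero over $x$, so $r_k(u)=G(u)d^{-1}\sum_xr_k(ux)$. Induction on $k-|u|$ now gives
$$
\Gamma_{k+1}(u)=\mu_j\Gamma_k(u)+r_k(u). \tag{5}
$$
By (4), (5) and $|\mu_j-1|\le a/\ell$,
$$
\Gamma_k(u)=1+O(a),\qquad \Gamma_{k+1}(u)/\Gamma_k(u)=\mu_j+O(a\theta^{k-|u|}).
$$

For (b), let $n=|v|+\Delta$ and consider $\gamma_{n+1}(v)/\gamma_n(v)$. If position $n+1$ lies in the remainder, or in a block that $v$ has not entered, this ratio does not depend on $v$, and $U_\Delta(v)=1$. Otherwise $\Delta<\ell$, and the ratio is either $1$ or $\mu_j+O(a\theta^\Delta)$. The number $Z_{n+1}/Z_n$ is a weighted average of these ratios over words of length $|v|$. Dividing by it proves (b).

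Finally, $\gamma_T$ is a product over blocks, and $\pi_T(X_j=1)=\Gamma_\ell(\emptyset)/\{\Gamma_\ell(\emptyset)+d-1\}$. By (5),
$$
\Gamma_\ell(\emptyset)=\mu_j^\ell+a\sum_{k<\ell}\mu_j^{\ell-1-k}\theta^k\xi_k(\emptyset).
$$
This is $1+O(a)$, and its derivative in $\mu_j$ is $\ell\{1+O(a)\}$. This proves (c). $\square$

**Proof of Proposition 5.** We offset a change in $\mu$ by a change in the noise that leaves the transcript intact, and then bound the effect on the noise density.

*Step 1: moving the noise.* Put $\eta=C_1a$, and let $G^*(u)$ be the point of $[1-\eta,1+\eta]$ nearest to $G(u)$. Extend the construction to all real $\mu$ and $\xi$ by using $G^*$ as the divisor in (2) and in the definition of $\gamma$. By Proposition 4(a), this changes nothing for admissible $\mu$ and $\xi$. The set of expanded words is finite even if the sampler does not halt on an extended system. Fix the sampler's random numbers.

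Call a word $u$ of block $j$ *read* if the sampler has obtained $G^*(u)$. Every prefix of a read word is read. For each $k<\ell$, let $\phi_k(u)$ be the indicator that $u$ is read when $|u|=k$, and put
$$
\phi_k(u)=G^*(u)\,\frac1d\sum_x\phi_k(ux),\qquad|u|<k .
$$
This vanishes at unread words, so it is determined by the transcript. Define a vector $V$, with one entry for each noise variable, by
$$
V_{j,k,u}=-e_j\,\phi_k(u)/(a\theta^{k-|u|}).
$$

Replace $(\mu,\xi)$ by $(\mu+\lambda\mathbf e,\xi+\lambda V)$. We claim that, at each read word $u$, every $r_k(u)$ changes by $-\lambda e_j\phi_k(u)$ and $G(u)$ does not change. The first assertion holds at the empty word. At any read word it implies the second, because $\phi_{|u|}(u)=1$. If both hold at $u$, then by (2) the change in $r_k(ux)$ is
$$
-\lambda e_j\Bigl\{\frac{\phi_k(u)}{G^*(u)}+\phi_k(ux)-\frac1d\sum_y\phi_k(uy)\Bigr\}=-\lambda e_j\phi_k(ux).
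$$
This proves the claim. The sampler thus receives the same answers, and its transcript is unchanged.

The map $\xi\mapsto\xi+\lambda V$ is a bijection. Its inverse is the same construction started at $\mu+\lambda\mathbf e$ with $-\lambda$. It also preserves Lebesgue measure. To see this, split the noise space into finitely many pieces according to the set of read words. On each piece, $\phi_k$ involves only the values $G^*(u)$ with $|u|<k$, and these involve only the variables $\xi_{k'}$ with $k'<k$. The map is therefore a triangular shear on each piece, and the images of the pieces are disjoint.

Let $\Pi$ be the joint density of the noise. Changing variables gives
$$
E_{\mu+\lambda\mathbf e}f=\int f(\text{transcript at }\mu,\xi)\,\Pi(\xi+\lambda V)\,d\xi. \tag{6}
$$
The density $\Pi$ is smooth with compact support, and $V$ is uniformly bounded. We may thus differentiate (6) any number of times and average over the sampler's random numbers.

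Index the noise variables by $i$. Put $\psi(\xi)=-1/(1-\xi^2)$ and $S_r=\sum_iV_i^r\psi^{(r)}(\xi_i)$. The derivative to be bounded is $E_\mu(fS_1)$, so it suffices to bound $E|S_1|$; from now on we drop the subscript $\mu$. Differentiating (6) $\nu$ times with $f=1$ gives
$$
E\sum_{\mathcal P}\prod_{P\in\mathcal P}S_{|P|}=0,\qquad\nu\ge1, \tag{7}
$$
where $\mathcal P$ runs over the set partitions of $\{1,\dots,\nu\}$.

*Step 2: the size of the move.* Give the variable $i=(j,k,u)$ the *height* $h=k-|u|$. Let $t_i$ be the fraction of the $d^h$ extensions of $u$ to length $k$ that are read, and set $t_i=0$ if $e_j=0$. Then $\phi_k(u)\le(1+\eta)^ht_i$, so
$$
|V_i|\le a^{-1}d^{s_1h}t_i,\qquad t_i\le1,\qquad\sum_{i\text{ of height }h}t_i\le Qd^{-h}. \tag{8}
$$
Put $z_i=1/(1-\xi_i^2)\ge1$. Then $|\psi^{(r)}(\xi_i)|\le r!\,(2z_i)^{r+1}$ and $Ee^{z_i/2}<\infty$. In particular, every $S_r$ has finite moments of all orders.

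Given the earlier answers, $G(u)$ depends only on the variables $\xi_{|u|}(w)$ for which $w$ is a prefix of $u$, possibly $u$ itself, or a sibling of such a prefix. Say that reading $u$ *exposes* these variables. One expansion exposes at most $d$ variables of each height, and at most $d\ell$ in all. A variable is independent of the past until it is exposed. Hence the exposed variables, listed in order of exposure, are the initial terms of an i.i.d. sequence. Every variable with $t_i>0$ is exposed by one of the $Q$ counted expansions.

*Step 3: the case $d\theta^2>1$.* Choose $a_0$ so that $s_1$ stays below a constant less than $1/2$. By (7) with $\nu=2$, and by (8),
$$
ES_1^2=-ES_2\le Ca^{-2}\sum_hd^{2s_1h}\,E\sum_{i\text{ of height }h}t_i^2z_i^3 .
$$
Put $y_h=4(h+1)\log d$. We have
$$
t_i^2z_i^3\le t_iy_h^3+z_i^3\,1\{z_i>y_h,\ t_i>0\},\qquad E\bigl(z_i^31\{z_i>y_h\}\bigr)\le Cd^{-h}.
$$
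By (8) and Wald's identity for the exposed variables, the expected sum at height $h$ is at most $C(h+1)^3d^{-h}EQ$. The sum over $h$ converges, so $ES_1^2\le Ca^{-2}EQ$. The result follows from $\sqrt{EQ}\le\sqrt n\,(1+EQ/n)$.

*Step 4: the case $d\theta^2\le1$.* Now $1/2\le s<1$. Choose $a_0$ so that $s_1\le(1+s)/2$, and fix an even $\nu$ with $1-1/\nu>(1+s)/2$.

First suppose that $Q\le n$ always. By (8), splitting the sum at $d^h=n$,
$$
\sum_iV_i^2\le a^{-2}\sum_hd^{2s_1h}\min\{nd^{-h},\,n^2d^{-2h}\}\le Ca^{-2}n^{2s_1}\log(2n).
$$
Let $z_*$ be the maximum of $1$ and the $z_i$ exposed by counted expansions, and put $Y=(\sum_iV_i^2)^{1/2}z_*^{3/2}$. There are at most $d\ell n$ such variables, and they have exponential tails. Hence $\|Y\|_\nu\le Ca^{-1}n^{s_1}\log^2(2n\ell)$.

For $2\le r\le\nu$ we have $|S_r|\le CY^r$. The partition into singletons contributes $S_1^\nu$ to (7). Applying Hölder's inequality to the other terms gives
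$$
\|S_1\|_\nu^\nu\le C\sum_{r=2}^\nu\|S_1\|_\nu^{\nu-r}\|Y\|_\nu^r .
$$
Therefore $\|S_1\|_\nu\le C\|Y\|_\nu\le F(n)$.

For a general sampler, apply this bound to the sampler stopped before its count exceeds $2^rn$, for $r=0,1,\dots$. The stopped and original samplers have the same $S_1$ on the event $Q\le2^rn$. By the inequalities of Hölder and Markov,
$$
E|S_1|\le F(n)+\sum_{r\ge1}F(2^rn)\Bigl(\frac{EQ}{2^{r-1}n}\Bigr)^{1-1/\nu}.
$$
Since $F(2^rn)\le2^{rs_1}(1+r)^2F(n)$, the series converges by the choice of $\nu$. The right side is at most $CF(n)(1+EQ/n)$, and we absorb $C$ into $F$. $\square$

**Proof of Proposition 6.** Take $a=a_1$ in case (a) and $a=a_1/\log\ell$ in case (b), where $a_1\le a_0$ and $C_1a_1\le b/2$. For a small constant $c_0\le\min\{a_1,1/(2C_1)\}$, put
$$
\varepsilon=c_0\min\{\beta_\ell,\ 1/(\ell\sqrt M)\},\qquad\tau=\varepsilon\ell\sqrt M\le c_0 .
$$
Then $\varepsilon\le a/\ell$; in case (b) this uses that $\ell$ is large. Let $\omega$ be uniform on $[-1,1]^M$ and set $\mu_j=1+\varepsilon\omega_j$. By Proposition 4(b), every resulting system satisfies (1). We test the output with the bounded function
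$$
\Phi(\omega,X)=\sin\Bigl(M^{-1/2}\sum_j\omega_jX_j\Bigr).
$$

*The test under the target.* If the path is drawn from $\pi_T$, the pairs $(\omega_j,X_j)$ are i.i.d. after averaging over the noise. Thus $E\Phi=\operatorname{Im}\zeta^M$, where $\zeta=E\exp(\mathrm i\,\omega_1X_1/\sqrt M)$. Let $P(\mu_1)$ be the noise average of $\pi_T(X_1=1)$. We have $1-1/(6M)\le\operatorname{Re}\zeta\le1$. By symmetry and Proposition 4(c),
$$
\operatorname{Im}\zeta=E\bigl[\{P(1+\varepsilon\omega_1)-P(1)\}\sin(\omega_1/\sqrt M)\bigr]\asymp\tau/M .
$$
So $|\zeta|^M\ge5/6$ and $M\arg\zeta\asymp\tau$. For small $c_0$ this gives $E\Phi\ge c_1\tau$, with $c_1>0$ depending only on $d$ and $\theta$. The output of a $\delta$-accurate sampler therefore satisfies
$$
E\Phi\ge c_1\tau-2\delta. \tag{9}
$$
Since $M\ge T/(4\ell)$, the hypotheses give $\delta\le c_1\tau/4$ once $C$ is large and $\delta_0$ is small.

*The test under a cheap sampler.* Let $\Psi(\omega,\omega')$ be the mean of $\Phi(\omega,X)$ when the sampler runs with $\mu_j=1+\varepsilon\omega'_j$. Let $\omega'$ be an independent copy of $\omega$. Then $E\Psi(\omega,\omega')=0$, because $\Phi$ is odd in $\omega$. With $\omega^{(j)}=(\omega_1,\dots,\omega_j,\omega'_{j+1},\dots,\omega'_M)$,
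$$
E\Phi=E\Psi(\omega,\omega)=\sum_{j=1}^ME\{\Psi(\omega,\omega^{(j)})-\Psi(\omega,\omega^{(j-1)})\}.
$$
In term $j$, subtract from $\Phi(\omega,X)$ its value with $\omega_j$ set to zero. This does not change the term, since $\omega_j$ and $\omega'_j$ are exchangeable. The remaining test function is bounded by $M^{-1/2}$.

Apply Proposition 5 in coordinate $j$, and integrate the bound over the whole interval $[1-\varepsilon,1+\varepsilon]$. Term $j$ is then at most $2\varepsilon M^{-1/2}F(n)(1+EQ_j/n)$. Here $Q_j$ is the count in block $j$, and its mean is also taken over uniform $\omega$. If $\bar Q$ is the sampler's worst-case expected cost, then $\sum_jEQ_j\le\bar Q$. Combining this with (9) gives
$$
c_1\ell/4\le F(n)\{1+\bar Q/(Mn)\}.
$$
Hence $\bar Q\ge Mn$ whenever $n\ge1$ and $F(n)\le c_1\ell/8$.

In case (a), take $n=c\ell^2$. In case (b), $s_1\le s+C/\log\ell$, so $F(n)\le Cn^s(\log\ell)^3$ for $n\le\ell^2$. Take $n=c\{\ell/(\log\ell)^3\}^{1/s}$ and note that $3/s\le6$. Both conclusions follow from $M\ge T/(4\ell)$. $\square$

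**Proof of Theorems 1 and 2(a).** For Theorem 2(a), let $L$ denote $\min\{T,(T/\delta^2)^{1/(2p-1)}\}$.

*Upper bounds.* By Proposition 3, block sampling with $\ell=\min\{T,\lceil CL\rceil\}$ is $\delta$-accurate for a large enough $C$. It uses $O(T/L)$ windows of length $m=O(L)$. The profile is summable, so Proposition 2 gives a total cost $O(TL)$.

In the geometric case we may instead use Proposition 1 with $J=\lceil\log m/\log(1/\rho)\rceil$. Then $m\beta_J\le b$, and the cost per symbol is $O(\sum_{h\le J}(d\rho)^h)$. This is $O(1)$ if $d\rho<1$, $O(\log L)$ if $d\rho=1$, and $O(L^\alpha)$ if $d\rho>1$.

*Lower bounds.* Consider two systems with independent symbols, all uniform except the last, which equals $1$ with probability $1/4$ or $3/4$. Both have $U_\Delta\equiv1$. A sampler behaves identically on them until it expands a word of length $T-1$. It must do so with probability at least $1/2-2\delta$. Hence $\mathcal C(T,\delta)\ge T/4$. This settles the case $d\rho\le1$, and every case in which $L$ is bounded.

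Otherwise apply Proposition 6 with $\ell=\lfloor c_2L\rfloor$, for a small constant $c_2<1$. In the geometric case take $\theta=\rho$ and $c_2\le1/\{2\log(1/\rho)\}$. Then
$$
\sqrt{T\ell}\,\beta_\ell\ge\delta\,b\sqrt\ell\,\rho^\ell e^{L/2}\ge\delta\,b\sqrt\ell ,
$$
which suffices for large $L$. In the polynomial case, take any $\theta\in(d^{-1/2},1)$, so that $\beta_\Delta\ge b'\theta^\Delta$ for some $b'>0$. Then $\sqrt{T\ell}\,\beta_\ell\ge\delta\,b\,2^{-p}c_2^{1/2-p}$, which suffices for small $c_2$. $\square$

**Proof of Theorem 2(b).** Proposition 2 with $m=T$ has $B=O(T^{1-p})$, which gives the upper bound.

For the lower bound we hide a word, as Zhu and Lu (2026) do. Let $k=\lfloor T\beta_T/(2\log d)\rfloor\asymp T^{1-p}$, so that $k\le T/2$ for large $T$. Let $w$ be uniform on $\mathcal A^k$. Set $\gamma_{|v|+1}(vx)/\gamma_{|v|}(v)=e^{\beta_T}/d$ if $v$ begins with $w$, and $1/d$ otherwise. Every ratio $\gamma_{n+1}(v)/\gamma_n(v)$ lies in $[1,e^{\beta_T}]$, so (1) holds. Also $e^{(T-k)\beta_T}\ge d^k$, so $\pi_T(w)\ge1/2$.

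The answers do not depend on $w$ until $w$ is expanded. Let the sampler have worst-case expected cost $\bar Q$. It exceeds $8\bar Q$ expansions with probability at most $1/8$. Its output therefore begins with $w$ with probability at most $1/8+(8\bar Q+1)d^{-k}$. This must be at least $1/2-\delta\ge3/8$, so $8\bar Q+1\ge d^k/4$. $\square$

**Proof of Theorem 3.** Use the systems from the proof of Proposition 6(a) for the polynomial profile, with $\theta=\rho$ and $\ell=\lfloor T^{1/(2p-1)}/2\rfloor$. Then $\tau$ is at least a constant $\tau_0>0$, and $\varepsilon^{-2}\ge cT\ell$. Choose the constant $a$ small enough that every system with $\mu=\mathbf 1$ has both profiles, as Proposition 4(b) allows. Put $\delta_0=c_1\tau_0/4$.

Let $Q$ be the total cost. Let $f=\Phi(\omega,X)$ if $Q\le n$, and $f=1$ otherwise. For fixed $\omega$, this is a function of the transcript of the sampler stopped after $n$ expansions. Since $f\ge\Phi$, (9) shows that its mean under $\mu=\mathbf 1+\varepsilon\omega$ is at least $c_1\tau_0/2$.

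Under $\mu=\mathbf 1$ the transcript is independent of $\omega$, so the mean of $f$ is $P_{\mathbf 1}(Q>n)$. Apply Proposition 5 to the stopped sampler in the direction $\omega$. The two means differ by at most $C\varepsilon\sqrt n$. With $n=c\varepsilon^{-2}$ and $c$ small, we obtain $P_{\mathbf 1}(Q>n)\ge c_1\tau_0/4$. Hence some value of the noise gives a system with $\mu=\mathbf 1$ on which the expected cost is at least $cT\ell$. $\square$
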